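# Bayesian Optimization with Resources under a Hard Deadline: Near-Optimal Policies for Finite Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian Optimization with Resources (BOR), supplies must be ordered before the data show which of them are needed, and all work must end by a deadline. We give a polynomial-time algorithm that competes with the optimal adaptive policy at the same deadline. It applies to partition cost functions with empty initial stock, and to any prior given as a finite list of functions with known noise distributions. For objectives in $[0,1]$, its expected regret is within $\delta$ of optimal. The price is $O(w\log^7(S/\delta)/\delta^4)$ times as many labs and production lines, where $S$ is the problem size, counting the horizon and capacities in unary, and $w$ bounds the number of resources per experiment. The resulting policy can in fact simulate every policy of the original laboratory in real time. For identifying the optimum, we obtain 20 times the optimal error probability plus $\epsilon$, with extra capacity polylogarithmic in $1/\epsilon$. Under a standard complexity assumption, the regret guarantee is impossible for r-uniform cost functions, even with two resources per experiment.

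## Introduction

We study how to maximize an unknown function when experiments need preparation. Dolatnia, Fern, and Fern (2016) formalized this as Bayesian Optimization with Resources (BOR). Labs run experiments, production lines make the resources that they consume, and a policy must schedule both so as to recommend a good input at a fixed horizon.

Their planner is a shallow tree search. Its guarantee compares a greedy set of experiments at a leaf with the best non-adaptive set for the resources already committed. The ratio is $1/3$ for partition cost functions and $1/(|R|+2)$ for r-uniform ones, where $|R|$ is the number of resources. This does not bound the quality of the production decisions or the regret of the policy. *Our goal is to determine when an efficient planner can compete with the optimal adaptive policy, production included, without moving the deadline.*

To see the difficulty, suppose that a laboratory can grow ten out of thousands of bacterial strains, and that growth takes a week. Each experiment on some strain may look useless today, although one of them will be decisive once this week's results arrive. If that strain is not started today, no later decision can repair the omission. The usual way to approximate adaptive search is to repeat a greedy plan several times, and a deadline forbids this.

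Our first contribution is to show that extra equipment can take the place of extra time. For partition cost functions, empty initial stock and an explicit finite prior, we construct a contingent plan of polynomial size. At any fixed accuracy and number of resources per experiment, it needs polylogarithmically more labs and lines. Its data suffice to simulate any policy of the original laboratory as that policy would have unfolded (Theorem 1). One plan is therefore nearly optimal for all bounded losses and all intermediate deadlines at once. When the goal is to identify the optimum, the guarantee becomes multiplicative, up to an additive term that is cheap to reduce (Theorem 2).

Our second contribution is to locate the limits of this result (Theorem 3). Under a standard complexity assumption, it fails for r-uniform costs, so the two cost classes of the BOR model lie on opposite sides of a computational boundary. Under the same assumption, the dependence on the accuracy in Theorem 1 cannot be made polylogarithmic.

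The running time is polynomial in the number of functions in the prior. Discretizing a Gaussian process can require exponentially many, so we do not obtain a polynomial algorithm for such priors. We have not optimized the exponents.

**Related Work.** Azimi, Fern, and Fern (2011) schedule concurrent experiments under a deadline, without production. Lookahead planners with accuracy guarantees take time exponential in the horizon (Kearns, Mansour, and Ng 2002; Ling, Low, and Jaillet 2016). Deadlines and setup costs have also been studied for independent arms (Thananjeyan et al. 2021; Guha 2026).

For finite priors, greedy methods approximate the total cost of identification (Kosaraju, Przytycka, and Borgstrom 1999; Golovin, Krause, and Ray 2010). With noisy tests, the ratio of Gan, Jia, and Li (2021) depends on the smallest nonzero separation between hypotheses, while ours needs no separation. Closest to our question, Ghuge, Gupta, and Nagarajan (2021) show that $r$ rounds of tests on $M$ scenarios cost roughly $M^{1/r}$ times the fully adaptive optimum. In these models every test is available on request, so nothing has to be committed in advance.

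Comparing against an optimum with fewer machines is standard in scheduling (Phillips et al. 2002), and our notion of simulation is a real-time version of the comparison of experiments (Blackwell 1953; Le Cam 1964). The minimax argument below adapts the stable lotteries of Cheng et al. (2019). We also use region growing (Awerbuch 1985) and hard-core boosting (Impagliazzo 1995).

## Problem Setup

**BOR Domains.** There is a finite set $\mathcal X$ of experiments, each of duration $\tau$, and a set $R$ of resources. Experiment $x$ consumes $C_i(x)$ units of resource $i$ when it starts. A *batch* of resource $i$ occupies a production line for time $\tau_i$ and then yields $a_i$ units. There are $L_e$ labs and $L_p$ lines, and the horizon is $H$. Durations are positive integers, decisions occur at integer times, and the initial stock is empty. The *$k$-fold domain* has $kL_e$ labs and $kL_p$ lines, with everything else unchanged.

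The cost function is *r-uniform* if $C_i(x)\in\{0,c_i\}$ for all $i$ and $x$. It is a *partition cost function* if, in addition, $\mathcal X$ is divided into types and each resource is either *shared* by all experiments or *dedicated* to exactly the experiments of one type. The *width* $w\ge1$ bounds the number of resources used by one experiment.

**Priors and Policies.** A hypothesis $\theta$ is drawn from a known prior $p$ on a set of size $M$. It determines the objective $f_\theta$ and the outcome distribution $P_{\theta,x}$ of each experiment. Outcomes are independent given $\theta$. We measure how well $x$ separates two hypotheses by
$$h_x(\theta,\theta')=h(P_{\theta,x},P_{\theta',x}),\qquad h(P,Q)=1-\int\sqrt{dP\,dQ}.$$
The squared Hellinger distance $h$ is convex, and $\sqrt h$ is a metric. The algorithm can evaluate likelihoods and is given the numbers $h_x(\theta,\theta')$, which we treat as rational.

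A policy may idle and randomize, and it must be feasible on every sequence of outcomes. Its *history* consists of its random choices, actions and observations. At time $H$ it recommends some $\hat x\in\mathcal X$, with regret $\max_x f_\theta(x)-f_\theta(\hat x)$. We write OPT for the least expected regret in the original domain.

The size of the problem is $S=M+|\mathcal X|+|R|+H+L_e+L_p$. Polynomial time means polynomial in $S$ and the bit length of the input.

**Definition 1 (Simulation)** *A policy $\hat\pi$ $\delta$-simulates a policy $\pi$ if some randomized procedure, reading the observations of $\hat\pi$ as they arrive, generates a history of $\pi$ such that:*

1. *the part up to time $t$ is generated by time $t$; and*
2. *the joint law of $\theta$ and this history is within total variation distance $\delta$ of their joint law under $\pi$.*

## Planning on a Tree of Hypothesis Classes

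Throughout this section the cost function is a partition cost function. We build a hierarchy of classes of hypotheses, one level at a time. For each level, a planning step schedules production and experiments from time 0 onward, branching only on distinctions that earlier levels provide. A splitting step then uses those experiments to divide the classes further. Each level halves the prior mass of a class, so few levels are needed, and all their plans run side by side.

**Parameters.** Fix $\delta\in(0,1)$ and any $\lambda\ge\ln(S/\delta)$. Set
$$D=\Big\lceil\log_2\frac{4M}{\delta}\Big\rceil+1,\quad \gamma=\frac{\delta}{4D},\quad J=\Big\lceil\frac{\ln(4M/\delta)}{\ln(1+\gamma)}\Big\rceil,\quad \rho=\sqrt{6\lambda},\quad \eta=\frac{\delta^2}{280^2D}.$$
Then $D=O(\lambda)$ and $J=O(\lambda^2/\delta)$. We discard all hypotheses with $p(\theta)<\delta/(4M)$, without renormalizing $p$.

**Classes and Scenario Trees.** A *class* $v$ has a level, a set $\Theta_v$ of hypotheses and an *entry time* $t_v$. The root has level 1 and entry time 0, and contains all remaining hypotheses. The children of $v$ are disjoint subsets of $\Theta_v$, one level deeper, with entry times at least $\max(1,t_v)$.

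The *scenario tree* $\mathcal T_\ell$ has a node $(v,t)$ for each class $v$ of level at most $\ell$ and each $t\in[t_v,H]$. At time $t$, the *path of $v$* visits $(u,t)$, where $u$ is the deepest class among $v$ and its ancestors with $t_u\le t$. These are the root-to-leaf paths of $\mathcal T_\ell$. A *tree plan* specifies the experiments and batches to start at each node, and must be a feasible schedule along every path.

Given a tree plan and a class $v$ of level $\ell$, let $\Delta_v^t(\theta,\theta')$ be the sum of $h_x(\theta,\theta')$ over the experiments on the path of $v$ that finish during $[t_v,t]$. Its square root is a pseudometric. A *pair* is a triple $q=(v,\theta,\theta')$ with $v$ of level $\ell$ and $\theta,\theta'\in\Theta_v$. Its weight is $\omega_q=p(\theta)p(\theta')/p(\Theta_v)$, so the weights sum to at most 1. For a random tree plan, the progress on $q$ at time $t\ge t_v$ is
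$$\zeta_q(t)=E\big[\min(1,\Delta_v^t(\theta,\theta'))-\min(1,\Delta_v^{t-1}(\theta,\theta'))\big].$$

**Planning Step.** We want a plan that no rival can get ahead of: a rival should make almost no progress on a pair before our plan has separated it.

**Proposition 1** *Given $\mathcal T_\ell$, we can compute in expected time polynomial in the input, $\lambda$ and $1/\delta$ a tree plan for the $O(w\lambda^6/\delta^4)$-fold domain with the following property. Let $d_v^t=\sqrt{\Delta_v^t}$ for this plan. Then the progress $\zeta$ of every random tree plan for the original domain satisfies*
$$\sum_{q=(v,\theta,\theta')}\omega_q\sum_t\zeta_q(t)\,\mathbf 1\big[d_v^t(\theta,\theta')\le2J\rho\big]\le2\eta.\tag{1}$$

*Proof.* We relax tree plans to a polytope, choose a point of it by a minimax argument, and round that point.

*Relaxation.* Labs and shared resources impose *window constraints* $(I,\beta)$, which say that at most $\beta$ experiments start during the interval $I$. For each $t$, the labs give the window $((t-\tau,t],L_e)$. If there are shared resources, they give the window $([0,t],\beta_t)$, where
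$$\beta_t=\min_{i\text{ shared}}\big\lfloor a_iL_p\lfloor t/\tau_i\rfloor/c_i\big\rfloor .$$

Dedicated resources are grouped into kits. Along a path, number the experiments of type $j$ in order of starting time. For $0\le m\le\log_2(HL_e)$, the *kit* $(j,m)$ serves the $2^m$ experiments with numbers in $[2^m,2^{m+1})$. It *opens* at the first node at which, for every resource $i$ dedicated to $j$, at least $b_{i,m}=\lceil2^mc_i/a_i\rceil$ batches have finished. No experiment can start before its kit opens. An *opening* is a triple $o=(j,m,n)$, where $n$ is a node.

We use the following nonnegative variables, listed with their intended meanings.

- $Y_{i,b}(n)\le1$ is the probability that at least $b$ batches of dedicated resource $i$ have started by node $n$. It is taken to be zero at negative times and for $b>(H+1)L_p$.
- $y_o$ is the probability that the opening $o$ occurs.
- $u_o(n',x)$ is the expected number of runs of $x$ that start at $n'$ and are served by $o$. Here $x$ has the type of $o$, and $n'$ is at or below the node of $o$.
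- $\zeta_{o,q}(t)$ is the part of $\zeta_q(t)$ due to runs served by $o$, for $o$ on the path of the class of $q$.

On a fixed path we name nodes by their times, and let $u_o(I)$ be the sum of $u_o(t,x)$ over $t\in I$ and all $x$. On every path we require $Y_{i,b}(t)$ to be nondecreasing in $t$ and nonincreasing in $b$, and we impose
$$Y_{i,b+L_p}(t)\le Y_{i,b}(t-\tau_i),\qquad\sum_{i,b}\big[Y_{i,b}(t)-Y_{i,b}(t-\tau_i)\big]\le L_p,\tag{2}$$
$$A_{j,m}(t):=\sum_{t'\le t}y_{(j,m,t')}\le1,\qquad A_{j,m}(t)\le Y_{i,b_{i,m}}(t-\tau_i)\ \text{ for } i \text{ dedicated to } j,\tag{3}$$
$$u_o([0,H])\le2^my_o,\qquad u_o(I)\le\beta y_o,\qquad\sum_ou_o(I)\le\beta\quad\text{for all windows }(I,\beta).\tag{4}$$
For each pair $q=(v,\theta,\theta')$ we also impose, on the path of $v$,
$$\zeta_{o,q}(t)\le\sum_xh_x(\theta,\theta')\,u_o(t-\tau,x),\qquad\sum_t\zeta_{o,q}(t)\le y_o.\tag{5}$$
These constraints define a bounded polytope $\mathcal P$ with a description of polynomial size.

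A deterministic tree plan satisfies them when the variables are given their intended values. In particular, (2) holds because the batches in progress at time $t$ are those started in $(t-\tau_i,t]$. For (5), process the runs in order and credit each increase of $\min(1,\Delta)$ to the run that causes it. By convexity, every random tree plan gives a point of $\mathcal P$ with $\zeta_q(t)=\sum_o\zeta_{o,q}(t)$.

*Minimax.* For $\xi\in\mathcal P$, define $\zeta^\xi_q(t)=\sum_o\zeta_{o,q}(t)$ and $z^\xi_q(t)=\sum_{t'\le t}\zeta^\xi_q(t')$. Let
$$F(\xi,\xi')=\sum_q\omega_q\sum_t\zeta^{\xi'}_q(t)\Big(1-\frac{z^\xi_q(t)}{2\eta}\Big)_+ .$$
This is convex in $\xi$ and linear in $\xi'$. When $\xi=\xi'$, the inner sum is a lower Riemann sum for $(1-z/2\eta)_+$, whose integral over $z\ge0$ is $\eta$. Hence $F(\xi',\xi')\le\eta$, and the minimax theorem gives
$$\min_\xi\max_{\xi'}F=\max_{\xi'}\min_\xi F\le\eta .$$
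A minimizer $\xi$ can be found by linear programming: introduce a variable for each positive part and dualize the inner maximum. The positive part exceeds $1/2$ when $z^\xi_q(t)<\eta$. To prove (1), it therefore suffices to round $\xi$ to a feasible plan such that
$$z^\xi_q(t)\ge\eta\quad\Longrightarrow\quad d_v^t(\theta,\theta')>2J\rho.\tag{6}$$

*Rounding production.* We use the Chernoff bounds for a sum $Z$ of independent variables in $[0,c]$, or of independent Poisson variables with weights in $[0,c]$. If $EZ\le z$, then $\Pr(Z>2z)\le e^{-z/3c}$. If $EZ\ge z$, then $\Pr(Z<z/2)\le e^{-z/8c}$. We apply them to $e^{O(\lambda)}$ events in all. For a large enough constant $c_0$, set
$$\Lambda=\lceil c_0\lambda^2/\eta\rceil,\qquad\kappa=\big\lceil c_0\lambda+17J^2\rho^2/(\Lambda\eta)\big\rceil .$$

For each type $j$, perform $\Lambda$ independent *trials*. A trial draws $U$ uniformly from $(0,1)$. For each resource $i$ dedicated to $j$, it starts batches so that $|\{b:Y_{i,b}(n)\ge U\}|$ have started by node $n$. It selects the opening $(j,m,t)$ on a path if $A_{j,m}(t-1)<U\le A_{j,m}(t)$, which has probability $y_o$. Both rules depend only on the path so far.

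By (2), a trial has at most $L_p$ batches of each resource in progress at any time. By (3), when it selects $(j,m,t)$ it has finished enough stock for $2^m$ experiments. Along a path it selects at most one opening for each $m$, and so $O(\lambda)$ in total.

Let $N_o$ count the trials that select $o$. With probability at least $3/4$, the following hold on all paths.

- At most $2w\Lambda L_p$ batches are in progress at any time. Indeed, each trial contributes at most $wL_p$, and the mean is at most $\Lambda L_p$ by (2).
- For every window, $\sum_oN_ou_o(I)/y_o\le2\Lambda\beta$. By (4), each trial contributes $O(\lambda\beta)$ and the mean is at most $\Lambda\beta$.
- Whenever $z_q^\xi(t)\ge\eta$, we have $\sum_oN_o\sum_{t'\le t}\zeta_{o,q}(t')/y_o\ge\Lambda\eta/2$. By (5), each trial contributes $O(\lambda)$, and the mean is at least $\Lambda\eta$.

Terms with $y_o=0$ are omitted from these sums.

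*Rounding experiments.* Independently for each $o$, $n'$ and $x$, start a Poisson number of runs of $x$ at $n'$, with mean $\kappa N_ou_o(n',x)/y_o$. Given the three properties above, (4) and (5) imply that, with probability at least $3/4$, the following also hold on all paths.

- Each opening $o=(j,m,n)$ serves at most $2\kappa N_o2^m$ runs.
- Each window contains at most $4\kappa\Lambda\beta$ runs.
- Whenever $z_q^\xi(t)\ge\eta$, we have $\Delta_v^t(\theta,\theta')\ge\kappa\Lambda\eta/4>(2J\rho)^2$.

The last property is (6).

To supply the runs, make $4\kappa$ copies of every batch of every trial. If $m$ is the largest kit that a trial has selected by some time, its copies have produced stock for $4\kappa2^m$ runs. Its selected kits account for at most $2\kappa\sum_{m'\le m}2^{m'}<4\kappa2^m$ runs. Summing over trials shows that the dedicated stock suffices at all times. For each shared resource, keep $4\kappa\Lambda L_p$ further lines producing it continuously. This supports $4\kappa\Lambda\beta_t$ runs by time $t$. Activities that would end after $H$ are dropped.

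The plan uses at most $4\kappa\Lambda L_e$ labs and $12w\kappa\Lambda L_p$ lines, and $\kappa\Lambda=O(\lambda^6/\delta^4)$. All the listed properties can be checked, so we repeat the rounding until they hold. □

**Splitting Step.** Once the plan for level $\ell$ is fixed, we process each class $v$ of that level. Start with $K=\Theta_v$, and let $B(\theta,s)$ be the set of elements of the current $K$ within $d_v^t$-distance $s\rho$ of $\theta$. For $t=t_v,\dots,H$, repeat the following while some $\theta\in K$ has $p(B(\theta,J))\le p(\Theta_v)/2$.

1. Choose $s\in\{0,\dots,J-1\}$ with $p(B(\theta,s+1))\le(1+\gamma)\,p(B(\theta,s))$.
2. Make $B(\theta,s)$ a child of $v$ with entry time $t$.
3. Discard the rest of $B(\theta,s+1)$, and remove this whole ball from $K$.

Such an $s$ exists, since otherwise $p(B(\theta,J))>(1+\gamma)^J\delta/(4M)\ge1$. When the repetition for time $t$ ends, we call $K$ the *core* $K_v(t)$. Nothing is split at time 0, when all distances vanish.

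**Executing the Policy.** The policy $\hat\pi$ keeps a current class, initially the root. Suppose that it is in a class $v$ of level $\ell$ at time $t$. Its candidates are the hypotheses in $K_v(t)$ and in the children of $v$ with entry time $t$. It picks the candidate of largest likelihood, using the level-$\ell$ experiments that finished during $[t_v,t]$. If that candidate lies in a child, the policy moves there and immediately tests again. Otherwise, or if there are no candidates, it stays.

After the tests, it executes the plan of every level $\ell$ at time $t$. For this it uses its current class, or the level-$\ell$ ancestor of that class if there is one. Whatever the outcomes, each level's plan is executed along a path of its tree. Hence $\hat\pi$ is always feasible when each level has its own labs and lines.

**Proposition 2** *The construction has the following properties.*

1. *There are at most $D$ levels, and the discarded mass is at most $\delta/2$.*
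2. *A nonempty core $K_v(t)$ has mass greater than $p(\Theta_v)/2$ and $d_v^t$-diameter at most $2J\rho$.*
3. *At each time, a hypothesis $\theta$ that is never discarded lies in the core of exactly one class, its* home. *If $\theta$ is true, then with probability at least $1-e^{-2\lambda}$ the current class of $\hat\pi$ after the tests is the home of $\theta$ at all times.*

*Proof.* A child has at most half the mass of its parent, and at least $\delta/(4M)$. This bounds the number of levels. The mass discarded from a class is at most $\gamma$ times the mass of its children. So the splitting steps discard at most $D\gamma=\delta/4$, and the initial step discards at most $\delta/4$.

When a core is recorded, every ball $B(\theta,J)$ in it has more than half the mass of the class. Any two such balls intersect, which gives the second claim.

The home of $\theta$ at time $t$ is found by descending through the classes that contain $\theta$ and have entry time at most $t$. If no test has yet erred, the experiments performed are a fixed list determined by $\theta$. In a test at $(v,t)$, the core and the new children are at mutual distance greater than $\rho$, by step 3. Markov's inequality for the square root of the likelihood ratio shows that a candidate $\theta'$ in a wrong group is at least as likely as $\theta$ with probability at most
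$$\prod_x\big(1-h_x(\theta,\theta')\big)\le e^{-\rho^2},$$
where the product is over the runs used in the test. A union bound over candidates, levels and times gives $MD(H+1)e^{-6\lambda}\le e^{-2\lambda}$. □

**Approximation Bound.** It remains to show that the current class carries enough information to imitate any policy. We need a truncated form of the subadditivity of Hellinger distance (Jayram 2009), which we prove for completeness.

**Proposition 3** *Let $P$ and $Q$ be laws of a finite random sequence. Let $h_s$ be the squared Hellinger distance between their conditional laws at step $s$, given the earlier steps. If $\bar h=E_Q\min(1,\sum_sh_s)$, then $\mathrm{TV}(P,Q)\le7\sqrt{\bar h}$.*

*Proof.* Let $V_s$ be the square root of the conditional density ratio of $P$ to $Q$. Given the past, under $Q$, the variable $V_s-1$ has mean $-h_s$ and second moment at most $2h_s$. Also,
$$\mathrm{TV}(P,Q)=E_Q\Big(1-\prod_sV_s^2\Big)_+\le E_Q\min\Big(1,\,2\Big(1-\prod_sV_s\Big)_+\Big).$$
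Replace $V_s$ by 1 from the first step at which $h_1+\dots+h_s>1$. This step is determined by the past, and it occurs with probability at most $\bar h$. For any nonnegative numbers $V_s$,
$$\Big(1-\prod_sV_s\Big)_+\le\Big|\sum_s(V_s-1)\Big|+4\sum_s(V_s-1)^2 .$$
This is trivial if the sum of squares is at least $1/4$. Otherwise it follows from $\ln V\ge(V-1)-(V-1)^2$ for $V\ge1/2$.

After the replacement, the sum of squares has mean at most $2\bar h$. The first sum is a martingale of variance at most $2\bar h$, minus a nonnegative term of mean at most $\bar h$. Hence $\mathrm{TV}(P,Q)\le2\sqrt{2\bar h}+19\bar h$. This proves the claim for $\bar h\le1/49$, and the claim is trivial otherwise. □

**Proposition 4** *For every policy $\pi$ of the original domain, there is a procedure that is told only a current class at each time and generates a history of $\pi$ in real time, with the following property. Let $Q_\theta$ be the law of this history when the procedure is told the homes of $\theta$, and let $P_\theta$ be the true law of the history of $\pi$ under $\theta$. Summing over the hypotheses that are never discarded,*
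$$\sum_\theta p(\theta)\,\mathrm{TV}(P_\theta,Q_\theta)\le\delta/4 .$$

*Proof.* The procedure runs $\pi$ and invents its outcomes one at a time. For a class $v$ with some nonempty core, let $\mu_v$ be $p$ conditioned on the last nonempty core. By Proposition 2, $\mu_v\le2p/p(\Theta_v)$.

Suppose that the current class is $v$ and a simulated experiment $x$ finishes. Let $\Delta(\theta,\theta')$ sum the values $h_{x'}(\theta,\theta')$ over the simulated experiments $x'$ that have finished while in $v$, including this one. Put
$$\Phi(\theta)=E_{\theta'\sim\mu_v}\min(1,\Delta(\theta,\theta')),$$
and call $\theta$ *central* if $\Phi(\theta)\le1/5$. The procedure draws $\theta'$ from $\mu_v$ conditioned on being central, and reports an outcome from $P_{\theta',x}$. If this is not defined, it uses an arbitrary fixed hypothesis.

Fix a level $\ell$. Run the procedure along all paths of $\mathcal T_\ell$, attaching its random draws to the nodes. This turns $\pi$ into a random tree plan for the original domain, to which (1) applies.

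Consider the run on the path of a class $v$ of level $\ell$. For $\theta\in\Theta_v$, let $t(\theta)$ be the last time at which $\theta$ is in the core of $v$. Let $G(\theta)$ be the value of $\Phi(\theta)$ at the end of time $t(\theta)$. Let $W(\theta)$ be the sum, over outcomes invented during $[t_v,t(\theta)]$, of the squared Hellinger distance between $P_{\theta,x}$ and the law of the invented outcome given the simulated past. Both are zero if $\theta$ is never in the core. We claim that
$$\min(1,W(\theta))\le5G(\theta)+10E_{\mu_v}G.\tag{7}$$

We may assume that $G(\theta)<1/5$ and $E_{\mu_v}G<1/10$. The function $\Phi$ only increases, and every $\theta'$ in the support of $\mu_v$ has $t(\theta')\ge t(\theta)$. So at every step up to time $t(\theta)$, the hypothesis $\theta$ is central, and by Markov's inequality the central set has $\mu_v$-mass at least $1/2$. Convexity of $h$ now gives
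$$W(\theta)\le2E_{\theta'\sim\mu_v}\sum h_x(\theta,\theta'),$$
where the sum is over those steps at which $\theta'$ is central.

These steps form an initial segment. At the last of them, the triangle inequality for $\sqrt{\min(1,\Delta)}$ gives
$$\min(1,\Delta(\theta,\theta'))\le2\Phi(\theta)+2\Phi(\theta')\le4/5 .$$
The sum is therefore below 1, and so it is at most $\min(1,\Delta_v^{t(\theta)}(\theta,\theta'))$. Thus $W(\theta)\le2G(\theta)$, which proves (7).

Summing (7) over $\Theta_v$ and using $\mu_v\le2p/p(\Theta_v)$ yields
$$\sum_{\theta\in\Theta_v}p(\theta)\min(1,W(\theta))\le25\sum_{\theta\in\Theta_v}p(\theta)G(\theta).$$
For $t_v\le t\le t(\theta)$ and $\theta'$ in the support of $\mu_v$, both hypotheses lie in $K_v(t)$, so $d_v^t(\theta,\theta')\le2J\rho$. Consequently,
$$E\sum_{\theta\in\Theta_v}p(\theta)G(\theta)\le2\sum_{q=(v,\theta,\theta')}\omega_q\sum_t\zeta_q(t)\,\mathbf 1\big[d_v^t(\theta,\theta')\le2J\rho\big],$$
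with $v$ fixed. By (1), the expectations of $\sum_\theta p(\theta)\min(1,W(\theta))$ total at most $100\eta$ over the classes of level $\ell$.

Now let $\theta$ be a hypothesis that is never discarded. If $v$ is one of its homes, then its sequence of homes follows the path of $v$ up to time $t(\theta)$. Each outcome under $Q_\theta$ is counted in $W(\theta)$ for exactly one such $v$. Thus the quantities $\bar h_\theta$ of Proposition 3 satisfy $\sum_\theta p(\theta)\bar h_\theta\le100D\eta$. By that proposition and the Cauchy–Schwarz inequality, the required sum is at most $70\sqrt{D\eta}=\delta/4$. □

We now take $\lambda=\ln(S/\delta)$ and combine the propositions. The simulation error is at most $\delta/2$ from discarded hypotheses, $e^{-2\lambda}\le\delta/4$ from wrong tests, and $\delta/4$ from Proposition 4. There are $D=O(\lambda)$ levels, each with the capacity given by Proposition 1. Finally, any decision of $\pi$ at time $t$ can be applied to the simulated history, and the Bayes decision from the data of $\hat\pi$ is at least as good. This proves our main result.

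**Theorem 1** *Consider a BOR domain with a partition cost function of width $w$, empty initial stock and an explicit finite prior. For any $\delta\in(0,1)$, we can compute in expected time polynomial in the input and $1/\delta$ a policy $\hat\pi$ for the $k$-fold domain, where*
$$k=O\big(w\log^7(S/\delta)/\delta^4\big),$$
*that $\delta$-simulates every policy of the original domain. Hence, for every time $t\le H$ and every loss with values in $[0,1]$, the Bayes decision under $\hat\pi$ at time $t$ has expected loss within $\delta$ of the best attainable in the original domain at time $t$. In particular, if every $f_\theta$ takes values in $[0,1]$, the expected regret is at most $\mathrm{OPT}+\delta$.*

A logarithmic factor is necessary for simulation. Let $\theta$ be a uniform string of $\log_2M$ bits, let each experiment read one bit, and let $H=\tau=L_e=1$. A $k$-fold policy reads some bit with probability at most $k/\log_2M$. Simulating the policy that reads this bit with $\delta\le1/4$ requires $k\ge\frac12\log_2M$.

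**Identifying the Optimum.** Let $g(\theta)$ be any label, such as the maximizer of $f_\theta$. Let ERR be the least probability that a policy of the original domain fails to output $g(\theta)$ at time $H$.

**Theorem 2** *Under the assumptions of Theorem 1, for any $\epsilon\in(0,1/2)$ we can compute in expected time polynomial in the input and $\log(1/\epsilon)$ a policy for the $O(w\log^8(S/\epsilon))$-fold domain that outputs $g(\theta)$ at time $H$ with error probability at most $20\,\mathrm{ERR}+\epsilon$.*

*Proof.* Given a prior $p'$, run the construction with $\delta=1/10$ and $\lambda=\ln(10S/\epsilon)$. Give each class the label of largest $p'$-mass among the undiscarded hypotheses whose home at time $H$ is that class. The policy outputs the label of its final class. Let $\Gamma$ be the set of undiscarded hypotheses whose final home has the correct label. This set is computable, and on it the policy errs with probability at most $e^{-2\lambda}$.

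Simulating an optimal policy as in Proposition 4 produces a random label that depends only on the final home. Our labeling is at least as good, so $p'(\Gamma)\ge0.9-\mathrm{ERR}(p')$.

For $\sigma\in(0,1]$, let $\mathcal W_\sigma$ be the convex set of priors $p'\le p/\sigma$. For these, $\mathrm{ERR}(p')\le\mathrm{ERR}/\sigma$. Choose $p_1,\dots,p_T\in\mathcal W_\sigma$ by online gradient descent on the linear losses $p'\mapsto p'(\Gamma_s)$, where $\Gamma_s$ is the set constructed for $p_s$. Its regret is $O(\sqrt{MT})$ (Zinkevich 2003), which is at most $T/20$ for some $T=O(M)$.

Say that $\sigma$ *succeeds* if $p_s(\Gamma_s)\ge0.8$ for all $s$. This is guaranteed when $\sigma\ge10\,\mathrm{ERR}$. On success, $T^{-1}\sum_sp'(\Gamma_s)\ge3/4$ for all $p'\in\mathcal W_\sigma$. The hypotheses that lie in fewer than $3T/4$ of the sets then have $p$-mass below $\sigma$, since otherwise conditioning $p$ on them would violate this bound.

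Sample $\lceil8\ln(2M)\rceil$ of the $T$ policies independently. By Hoeffding's inequality, with probability at least $1/2$ each of the other hypotheses lies in a strict majority of the sampled sets. Resample until this holds, run the sampled policies side by side, and take a majority vote. The error probability is at most $\sigma+\lceil8\ln(2M)\rceil e^{-2\lambda}\le\sigma+\epsilon/2$.

Use the first success among $\sigma=\epsilon/2,\epsilon,2\epsilon,\dots$. It satisfies $\sigma\le\max(\epsilon/2,20\,\mathrm{ERR})$. If no such $\sigma\le1$ succeeds, then $20\,\mathrm{ERR}>1$ and the claim is trivial. □

## Hardness Results

We now show that neither the restriction to partition costs nor the additive form of the regret bound can simply be dropped.

**Label Cover.** An instance is a regular bipartite graph with a set of labels for each vertex and a nonempty set of allowed label pairs for each edge. A labeling chooses one label per vertex. Fix $c'<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm can distinguish instances of size $n$ in which some labeling satisfies all edges from those in which none satisfies more than a $2^{-\log^{c'}n}$ fraction (Raz 1998; Arora and Lund 1996). The usual instances are regular on each side, and copying vertices equalizes the two degrees. Our reductions use the covering form of this problem (Kortsarz 2001).

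**Theorem 3** *Fix $c<1$ and let $k=\lfloor2^{\log^cS}\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm can act in the $k$-fold domain so as to guarantee either of the following:*

*(a) expected regret at most $\mathrm{OPT}+1/4$ for r-uniform cost functions of width 2;*

*(b) expected regret at most $\mathrm{OPT}+1/(4M)$ for partition cost functions of width 1.*

*This holds even for explicit uniform priors, objectives in $[0,1]$, noiseless outcomes and $H=2$.*

*Proof.* Take a label cover instance with $\nu$ vertices, with distinct label sets at distinct vertices. Set $\tau=1$, $H=L_e=2$ and $L_p=\nu$. Each label is a resource with batch size 1 and duration 1. Every hypothesis contains an edge $e$, which is revealed by one experiment that needs no resources and has values in $[0,1/2]$. There are also *answers*, which are inputs that need a resource of duration 3. They can be recommended but never run.

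The only useful batches start at time 0, before any observation. They form a *stock* of at most $k\nu$ labels that is independent of $\theta$. An edge is *covered* if the stock contains one of its allowed pairs.

For (a), the hypotheses are the pairs $(e,b)$ with $b\in\{0,1\}$. For each edge and allowed pair, there is an experiment that consumes both labels. Its value is $b/2$ if its edge is the true one, and 0 otherwise. There are two answers, where answer $b$ has value 1 and the other has value 0.

If the instance is satisfiable, stocking a satisfying labeling and then testing the revealed edge gives $\mathrm{OPT}=0$. On an uncovered edge nothing is learned about $b$, so the expected regret there is at least $1/2$. Regret at most $1/4$ thus forces the stock to cover half the edges in expectation. It then covers a quarter of them with probability at least $1/3$.

For (b), the hypotheses are the pairs $(e,\alpha)$, where $\alpha$ is either a label of an endpoint of $e$ or a null symbol. For each label there is an experiment that consumes it. Its value is $1/2$ if that label is the true $\alpha$, and 0 otherwise. For each non-null hypothesis, there is an answer with value 1 under that hypothesis. For each edge $e$ and allowed pair $(\alpha_1,\alpha_2)$, there is an answer with value 1 under all $(e,\alpha)$ with $\alpha\notin\{\alpha_1,\alpha_2\}$. Answers have value 0 in all other cases.

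If the instance is satisfiable, testing the two stocked labels of the revealed edge gives $\mathrm{OPT}=0$. Now fix the random choices of a policy, and suppose that some edge $e$ is uncovered. Under $(e,\text{null})$, the regret is at least $1/2$ unless the policy recommends the answer of an allowed pair of $e$. In that case one of the two labels, say $\alpha_1$, is not in stock. The hypothesis $(e,\alpha_1)$ then produces the same observations and regret 1. Expected regret at most $1/(4M)$ thus forces the stock to cover every edge with probability at least $1/2$.

In both cases, on a satisfiable instance the algorithm produces, with constant probability, a stock that covers a quarter of the edges. Conversely, suppose that such a stock exists. At most $\nu/16$ vertices have more than $16k$ stocked labels, and by regularity they touch at most $1/8$ of the edges. Choosing a random stocked label at each other vertex that has one satisfies a $1/(2048k^2)$ fraction of the edges in expectation. Since $S$ is polynomial in $n$, this exceeds $2^{-\log^{c'}n}$ for fixed $c'\in(c,1)$ and large $n$. Inspecting the stock therefore distinguishes the two kinds of instance. □

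Under the same assumption, part (b) rules out replacing $\delta^{-4}$ in Theorem 1 by a power of $\log(1/\delta)$. It also rules out an analogue of Theorem 2 for general regret.

## Summary

For partition costs, empty initial stock and explicit finite priors, a policy computed in polynomial time matches the optimal adaptive BOR policy to any fixed accuracy, at the same deadline. For bounded width it needs only polylogarithmically more equipment. The key step is a linear program over a small scenario tree, whose rounded solution orders resources so that no rival plan can learn much sooner. For r-uniform costs, such a guarantee is ruled out under a standard complexity assumption. Whether it can be obtained for general Gaussian process priors remains open.
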